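# Sketch-and-Resample: Compression-Based Generation for Every Stationary Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator should reproduce the law of its source without copying its training data. We determine how far both goals can be met when the source is only known to be stationary. A simulator receives one sequence of length $n$ and outputs another. Its error is the Wasserstein distance between their full $n$-dimensional laws, and its price is their mutual information. For every $\varepsilon>0$, we turn the LZ78 sequential probability assignment into a simulator whose price is at most $\varepsilon n$ and whose error vanishes on every stationary source, although such sources cannot all be estimated in this distance. Conversely, any simulator with price $o(n)$ on all Markov sources fails on some ergodic source. This includes every sampler that uses only a trained LZ78 tree. We also give a finite-length reduction from compression to generation for arbitrary distributions. Under a power-law bound on excess entropy, it attains the optimal order of the price.

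## I. Introduction

Universal compressors are an inexpensive alternative to neural generative models. Ding et al. [1] generate symbolic music from an LZ78 tree, motivated by the principle that removing redundancy amounts to learning a source and by the universal simulation problem of Merhav and Weinberger [2]. They prove convergence when the length of a piece is fixed and the number of training pieces tends to infinity.

Replaying a random training piece meets the same guarantee. It therefore leaves open whether the output is new, and whether it has the right structure at lengths too great for its probabilities to be estimated.

We study both questions with one training sequence, an output of the same length, and no assumption beyond stationarity. The error criterion covers all Lipschitz statistics, including long-range ones such as the agreement between the two halves of a piece. The main result is that **every positive information rate suffices for faithful universal generation, and rate zero does not**.

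## II. Related Work

### A. Universal Simulation from Training Data

Merhav and Weinberger [2] simulate parametric sources exactly by sampling from type classes. They call the remaining mutual information the price of universality. They later allow a fidelity criterion, including the distance used here, for memoryless sources, with partial extensions to Markov sources [3]. Markov sources of unknown order are treated in [4]. Seroussi's LZ78 types [5] apply to individual sequences and asymptotically preserve statistics of each fixed order. To our knowledge, no earlier simulator has both a small price and a faithful $n$-dimensional output law on all stationary sources.

### B. Estimation and Concentration

Ornstein and Weiss [6] showed that Bernoulli processes can be estimated from a sample in the $\bar d$ distance, and that no scheme does this for all ergodic processes. Estimating the source and then sampling from the estimate therefore cannot solve our problem.

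Our main tool is a variant of Austin's decomposition of a measure into concentrated components [7], which underlies his weak Pinsker theorem. The use of dual total correlation and the deletion of a few coordinates are his ideas. His decomposition depends on the measure being decomposed. We need one channel, built from a coding distribution, whose information is controlled under *every* input law. We obtain it by the convex envelope method of Witsenhausen and Wyner [8]. We also use Herbst's argument [9] and Marton's coupling [10].

### C. Compression for Generation

Sagan and Weissman [11] develop LZ78 probability assignments and use them to generate sequences. Our converse follows the diagonal strategy by which Shields [12] ruled out universal redundancy rates, and uses generalized Morse sequences [13]. Its hypothesis concerns only the information leaked on Markov sources, with no restriction on model size.

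## III. Theoretical Background

The alphabet $\mathcal X$ is finite and logarithms are natural. Let $d$ be the normalized Hamming distance on $\mathcal X^n$. The Wasserstein distance is
$$\bar d(\mu,\nu)=\min_{X\sim\mu,\,Y\sim\nu}\mathbb E\,d(X,Y)=\max_{f\ 1\text{-Lipschitz}}(\mathbb E_\mu f-\mathbb E_\nu f).$$
A *simulator* is a stochastic matrix $K(y|x)$ on $\mathcal X^n$. On input $X\sim P$, its output $Y$ has law $PK$. Its *error* is $\bar d(P,PK)$ and its *price* is $I(P,K)=I(X;Y)$. As in [2], [3], the output law includes the randomness of the training sequence.

For $1\le\ell\le n$, cut $X$ into consecutive blocks $U_1,\dots,U_m$ of length $\ell$, the last possibly shorter. Their total correlation is
$$\mathrm{TC}_\ell(P)=\sum_iH(U_i)-H(X).$$
For a stationary source $P$, write $P_n$ for its $n$-block law, $H_n=H(P_n)$, and $h$ for its entropy rate. The excess entropy $\xi_k=H_k-kh$ is nonnegative, nondecreasing and $o(k)$, and
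$$\mathrm{TC}_\ell(P_n)\le\lceil n/\ell\rceil\,\xi_\ell\le 2n\xi_\ell/\ell.\tag{1}$$

Let $Q_n(x)=\prod_tq^{LZ,\gamma}(x_t|x^{t-1})$ be the LZ78 sequential probability assignment (SPA), updated as it reads $x$, with Dirichlet parameter $0<\gamma\le1$. We use only that it has full support and that [11, Sec. IV]
$$D(P_n\|Q_n)=o(n)\quad\text{for every stationary }P.\tag{2}$$

**Theorem III.1 (Universal Generation at Any Positive Price).** *For every $\varepsilon>0$ there are simulators $K_n$ and probability laws $\pi_n$ such that*
$$K_n(y|x)\le e^{\varepsilon n}\pi_n(y)\quad\text{for all }x,y,\tag{3}$$
*and $\bar d(P_n,P_nK_n)\to0$ for every stationary source $P$. In particular, the price is at most $\varepsilon n$ under every input law.*

*Proof Sketch.* Record a small random sketch of $X$, and sample $Y$ from $Q_n$ conditioned on it. The sketch is designed so that the conditional laws are concentrated. Concentration converts the small divergence in (2) into a small Wasserstein distance. The full proof is in Appendix B.

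Inequality (3) directly limits copying. Any event involving $(X,Y)$ is at most $e^{\varepsilon n}$ times as likely as it would be if $Y$ were drawn from $\pi_n$ without seeing the data.

**Theorem III.2 (Zero Price Is Impossible).** *Let $\mathcal X=\{0,1\}$. Suppose $I(P_n,K_n)=o(n)$ for every stationary ergodic Markov source of finite order. Then some stationary ergodic source satisfies*
$$\limsup_n\bar d(P_n,P_nK_n)\ge\tfrac12.$$

*Proof Sketch.* At each of a sequence of scales, hide a random theme in data that look Markov. The simulator retains too little information to reproduce the theme. See Appendix C.

Ignoring the data and tossing fair coins already gives error at most $1/2$.

**Corollary III.3.** *The conclusion of Theorem III.2 holds for every simulator that sees its training sequence only through the LZ78 tree and its counts, whatever its temperature, top-$K$ rule or context rule.*

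*Proof.* The tree has $c=O(n/\log n)$ nodes and can be described with $2c$ bits. The counts are determined by subtree sizes and the last, unfinished phrase. The price is thus $O(n/\log n)$. ∎

The next result makes no assumption on either the source or the compressor.

**Theorem III.4 (Compression Implies Generation).** *For every law $Q$ on $\mathcal X^n$ and all integers $j\ge1$ and $1\le\ell\le n$, there is a simulator $K$ such that, simultaneously for all laws $P$,*
$$\bar d(P,PK)\le\frac1j+\sqrt{\frac{\ell\,D(P\|Q)}n},\qquad I(P,K)\le2j\big(\mathrm{TC}_\ell(P)+D(P\|Q)\big).$$

The proof is in Appendix A. At redundancy $\rho$ per symbol, the bound says to take $\ell$ of order $1/\rho$ and pay the excess entropy per symbol at that scale. This cost is necessary in the worst case, as we now state.

For $0<a<1$, let $\mathcal H_{a,C}$ consist of the binary stationary ergodic sources with $\xi_k\le Ck^{1-a}$ for all $k$. Hilberg [14] proposed such a power law for language. A class $\mathcal P$ has *redundancy at most $\rho$* at length $n$ if some $Q$ satisfies $D(P_n\|Q)\le\rho n$ throughout $\mathcal P$. Let $\mathsf I_n(\mathcal P,r)$ be the infimum of $\sup_{P\in\mathcal P}I(P_n,K)/n$ over simulators with error at most $r$ throughout $\mathcal P$.

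**Theorem III.5 (Optimal Price at a Given Redundancy).** *Fix $0<a<1$, $0<r\le1/200$, and $C$ sufficiently large in terms of $a$. There are $c_1,c_2>0$ such that, for all large $n$ and all $n^{-1/2}\le\rho\le(\log n)^{-a/(1-a)}$,*
$$c_1\rho^a\le\sup_{\mathcal P}\mathsf I_n(\mathcal P,r)\le c_2\rho^a.$$
*The supremum is over subclasses of $\mathcal H_{a,C}$ with redundancy at most $\rho$ at length $n$.*

The proof is in Appendix D. Since $\rho^a\gg\rho$, generation can be polynomially more expensive than compression.

## IV. Methods

### A. Sketches

For a channel $\kappa(z|x)$ and a law $Q$, let $Q_z$ be the conditional law of $X\sim Q$ given the output $z$.

**Proposition IV.1.** *For all $Q,j,\ell$ as in Theorem III.4, there is a channel $\kappa_{j,\ell}$ on $\operatorname{supp}Q$, with finitely many outputs, such that*
$$\bar d(\nu,Q_z)\le\frac1j+\sqrt{\frac{\ell\,D(\nu\|Q_z)}n}\quad\text{for all }\nu,z,\tag{4}$$
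$$I(P,\kappa_{j,\ell})\le2j\big(\mathrm{TC}_\ell(P)+D(P\|Q)\big)\quad\text{for all }P\ll Q.\tag{5}$$

We call its output a *$(j,\ell)$-sketch*. The proof is in Appendix A.

### B. The Generator

The right block length depends on the source, so it is selected from the data. Take $Q=Q_n$ and let $p_{j,\ell}$ be the output law of $\kappa_{j,\ell}$ under $Q$. Put
$$\varepsilon_j=\varepsilon2^{-j-1},\qquad J=\left\lfloor\frac{\varepsilon n}{2\log(n+1)}\right\rfloor.$$

1. Given $X$, draw independent sketches $Z_{j,\ell}$ for all $j\le J$ and $\ell\le n$. Set
$$\iota_{j,\ell}=\log\frac{\kappa_{j,\ell}(Z_{j,\ell}|X)}{p_{j,\ell}(Z_{j,\ell})}.$$
2. Let $L_j$ be the least $\ell$ with $\iota_{j,\ell}\le\varepsilon_jn$, and record $M_j=(L_j,Z_{j,L_j})$. If there is none, set $L_j=\infty$ and $M_j=*$.
3. Keep only $M=(M_1,\dots,M_J)$. Draw $Y$ from the posterior $Q(\cdot|M)$, computed as though $X$ had law $Q$.

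### C. A Two-Pass Version

Computing a sketch channel involves an optimization of dimension exponential in the sequence length. This step can be confined to blocks whose length grows arbitrarily slowly.

**Theorem IV.2.** *Fix $\varepsilon>0$. Let $k=k_n\to\infty$ through powers of two, with $|\mathcal X|^k\le\sqrt n$ for large $n$. There are simulators with price at most $\varepsilon n+o(n)$ and vanishing error on every stationary source that operate as follows. The first pass computes the empirical law $\tau$ of the nonoverlapping $k$-blocks. The second sends each block independently through a stochastic matrix $K_\tau$ on $\mathcal X^k$.*

The proof is in Appendix E and does not use (2).

## V. Conclusion

A universal compressor, together with an arbitrarily small positive rate of information about one training sequence, suffices to generate from every stationary source in Wasserstein distance. That rate cannot be made zero. Under a power law for excess entropy, redundancy $\rho$ entails a worst-case price of order $\rho^a$.

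The results are information-theoretic, and we do not claim that the sketches are practical to compute. Efficient sketches and the exact minimax price of the full class $\mathcal H_{a,C}$ remain open.

## References

[1] C. Ding, A. Gorle, S. Bhattacharya, D. Hasteer, N. Sagan and T. Weissman. LZMidi: Compression-based symbolic music generation. arXiv:2503.17654, 2025.

[2] N. Merhav and M. J. Weinberger. On universal simulation of information sources using training data. *IEEE Trans. Inf. Theory* 50, 2004.

[3] N. Merhav and M. J. Weinberger. Universal simulation with fidelity criteria. *IEEE Trans. Inf. Theory* 55, 2009.

[4] Á. Martín, N. Merhav, G. Seroussi and M. J. Weinberger. Twice-universal simulation of Markov sources and individual sequences. *IEEE Trans. Inf. Theory* 56, 2010.

[5] G. Seroussi. On universal types. *IEEE Trans. Inf. Theory* 52, 2006.

[6] D. Ornstein and B. Weiss. How sampling reveals a process. *Ann. Probab.* 18, 1990.

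[7] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128, 2018.

[8] H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory* 21, 1975.

[9] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[10] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24, 1996.

[11] N. Sagan and T. Weissman. A family of LZ78-based universal sequential probability assignments. arXiv:2410.06589, 2024.

[12] P. Shields. Universal redundancy rates do not exist. *IEEE Trans. Inf. Theory* 39, 1993.

[13] M. Keane. Generalized Morse sequences. *Z. Wahrsch. Verw. Gebiete* 10, 1968.

[14] W. Hilberg. Der bekannte Grenzwert der redundanzfreien Information in Texten – eine Fehlinterpretation der Shannonschen Experimente? *Frequenz* 44, 1990.

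## Appendix

### A. Construction of Sketches

*Preliminaries and Notation.* For laws $\nu\ll\mu$ on a finite product space, let the subscript $-i$ denote deletion of coordinate $i$. Define
$$D^{\rm loc}(\nu\|\mu)=\sum_i\big[D(\nu\|\mu)-D(\nu_{-i}\|\mu_{-i})\big]=\sum_i\mathbb E_\nu\log\frac{\nu(X_i|X_{-i})}{\mu(X_i|X_{-i})},$$
$$\mathrm{DTC}(\nu)=H(\nu)-\sum_iH_\nu(X_i|X_{-i}).$$
The dual total correlation $\mathrm{DTC}$ is nonnegative by the chain rule.

**Lemma A.1.** *There is a channel $\kappa(w|x)$ on $\operatorname{supp}\mu$, with finitely many outputs and posteriors $\mu_w$, such that:*

*(a) $D(\nu\|\mu_w)\le2D^{\rm loc}(\nu\|\mu_w)$ for all $w$ and all $\nu\ll\mu_w$;*

*(b) $I(P,\kappa)\le2\,\mathrm{DTC}(P)+2D^{\rm loc}(P\|\mu)$ for all $P\ll\mu$.*

*Proof.* On the simplex of laws on $\operatorname{supp}\mu$, consider the continuous function
$$G(\nu)=\mathrm{DTC}(\nu)-\tfrac12H(\nu)=\mathbb E_\nu g_\nu,\qquad g_\nu(x)=-\tfrac12\log\nu(x)+\sum_i\log\nu(x_i|x_{-i}).$$
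The convex hull of its graph is compact. Hence its lower convex envelope at $\mu$ equals $\sum_wp_wG(\mu_w)$ for some finite mixture $\mu=\sum_wp_w\mu_w$ with all $p_w>0$. Set $\kappa(w|x)=p_w\mu_w(x)/\mu(x)$.

Since $\mu$ is in the relative interior of the simplex, the envelope has a supporting affine function there, which we write as $\nu\mapsto\mathbb E_\nu\psi$. Thus
$$G(\nu)\ge\mathbb E_\nu\psi\quad\text{for all }\nu\ll\mu,\tag{6}$$
with equality at every $\mu_w$.

Let $\nu\ll\mu_w$. Then $\mu_w+t(\nu-\mu_w)$ is a law for small $t$ of either sign. Because $G$ is a linear combination of entropies of marginals, its derivative along this line at $t=0$ is $\mathbb E_\nu g_{\mu_w}-\mathbb E_{\mu_w}g_{\mu_w}$. The gap in (6) is minimized at $t=0$, so
$$\mathbb E_\nu(g_{\mu_w}-\psi)=\mathbb E_{\mu_w}(g_{\mu_w}-\psi)=0.$$
Consequently
$$G(\nu)-\mathbb E_\nu\psi=\mathbb E_\nu(g_\nu-g_{\mu_w})=D^{\rm loc}(\nu\|\mu_w)-\tfrac12D(\nu\|\mu_w).\tag{7}$$
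With (6), this proves (a).

For (b), send $X\sim P$ through $\kappa$. Let $q$ be the law of the output $W$, and let $P_w\ll\mu_w$ be the posteriors. The chain rule and data processing give
$$\sum_wq_wD(P_w\|\mu_w)=D(P\|\mu)-D(q\|p),$$
$$\sum_wq_wD\big((P_w)_{-i}\|(\mu_w)_{-i}\big)\ge D(P_{-i}\|\mu_{-i})-D(q\|p).$$
Subtracting and summing over $i$ yields $\sum_wq_wD^{\rm loc}(P_w\|\mu_w)\le D^{\rm loc}(P\|\mu)$. Using $\mathrm{DTC}\ge0$, then (7), then (6), we obtain
$$-\tfrac12H(X|W)\le\sum_wq_wG(P_w)\le\mathbb E_P\psi+D^{\rm loc}(P\|\mu)\le G(P)+D^{\rm loc}(P\|\mu).$$
This rearranges to (b). ∎

**Lemma A.2 (Herbst's Argument).** *Suppose $D(\nu\|\mu)\le2D^{\rm loc}(\nu\|\mu)$ for all $\nu\ll\mu$. If changing coordinate $i$ changes $f$ by at most $c_i$, and $v=\sum_ic_i^2$, then*
$$\mathbb E_\nu f-\mathbb E_\mu f\le\sqrt{v\,D(\nu\|\mu)}.$$

*Proof.* Assume $\mathbb E_\mu f=0$. Put $\Lambda(\lambda)=\log\mathbb E_\mu e^{\lambda f}$ and $\nu_\lambda\propto e^{\lambda f}\mu$. Given the other coordinates, $f$ has variance at most $c_i^2/4$ under every tilt. The corresponding conditional divergence is therefore
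$$\int_0^\lambda t\operatorname{Var}_{\nu_t}(f|x_{-i})\,dt\le\lambda^2c_i^2/8.$$
Hence $\lambda\Lambda'-\Lambda=D(\nu_\lambda\|\mu)\le v\lambda^2/4$. Integrating $(\Lambda/\lambda)'\le v/4$ gives $\Lambda\le v\lambda^2/4$. The variational formula for divergence now gives $\mathbb E_\nu f\le D(\nu\|\mu)/\lambda+v\lambda/4$. Optimize over $\lambda>0$. ∎

*Proof of Proposition IV.1.* Regard the $m=\lceil n/\ell\rceil$ blocks as coordinates, and put $s=\lceil m/j\rceil$. Independently of $X$, choose $b$ uniformly from $\{m-s+1,\dots,m\}$ and then a uniform set $S$ of $b$ blocks. Apply to $X_S$ the channel of Lemma A.1 for the marginal $Q_S$, obtaining $W$. The sketch is $Z=(S,W)$.

The $S$-marginal of $Q_z$ satisfies Lemma A.1(a). Apply Lemma A.2 with $c_i$ equal to the length of block $i$ divided by $n$, so that $v\le\ell/n$. By duality and data processing, the $S$-marginals of $\nu$ and $Q_z$ can be coupled with at most $n\sqrt{\ell D(\nu\|Q_z)/n}$ expected disagreements. The other blocks contain at most $(s-1)\ell\le(m-1)\ell/j<n/j$ symbols. Any extension of the coupling proves (4).

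For (5), let
$$F(S)=\sum_{i\in S}H(U_i)-H(U_S)+D(P_S\|Q_S),$$
with entropies under $P$. This set function is nonnegative and increasing. Expanding the definitions gives
$$\sum_{i\in S}[F(S)-F(S\setminus i)]=\mathrm{DTC}(P_S)+D^{\rm loc}(P_S\|Q_S)+\Big[\sum_{i\in S}H(U_i)-H(U_S)\Big],$$
and the last bracket is nonnegative. Let $f_b$ be the average of $F$ over sets of size $b$. By Lemma A.1(b),
$$I(X;Z)\le\frac2s\sum_{b=m-s+1}^mb\,(f_b-f_{b-1})\le\frac{2m}sf_m\le2j\big(\mathrm{TC}_\ell(P)+D(P\|Q)\big).\qquad∎$$

*Proof of Theorem III.4.* Draw a $(j,\ell)$-sketch $Z$ and output $Y\sim Q_Z$. Define $K$ arbitrarily off $\operatorname{supp}Q$, since both bounds are infinite unless $P\ll Q$. The price bound follows from (5). By convexity, $\bar d(P,PK)\le\mathbb E\,\bar d(P_Z,Q_Z)$. The error bound follows from (4), Jensen's inequality, and $\mathbb E\,D(P_Z\|Q_Z)\le D(P\|Q)$. ∎

### B. Proof of Theorem III.1

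Use the generator of Section IV-B.

*Price.* Define a law on the values of $M_j$ by $\sigma_j(\ell,z)=p_{j,\ell}(z)/(n+1)$ and $\sigma_j(*)=1/(n+1)$. The selection rule ensures that
$$\Pr(M_j=u\mid X=x)\le(n+1)e^{\varepsilon_jn}\sigma_j(u).$$
The $M_j$ are independent given $X$. Since $\sum_j\varepsilon_j\le\varepsilon/2$ and $J\log(n+1)\le\varepsilon n/2$,
$$\Pr(M=u\mid X=x)\le e^{\varepsilon n}\prod_j\sigma_j(u_j).$$
This proves (3) with $\pi_n=\sum_u\prod_j\sigma_j(u_j)\,Q(\cdot|u)$, where posteriors at impossible values of $u$ are chosen arbitrarily.

*Error.* Fix a stationary $P$ and integers $j,\ell$. Take $n$ large enough that $j\le J$ and $\ell\le n$, and write $\Delta=D(P_n\|Q)$. Let $\mathbb P$ and $\mathbb Q$ be the laws of the whole experiment with inputs $P_n$ and $Q$. The same channels are used in both, so $D(\mathbb P\|\mathbb Q)=\Delta$. Expectations below are under $\mathbb P$.

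For $u=(\ell',z)$, let $R_u$ be the posterior of $Q$ given only $Z_{j,\ell'}=z$. Let $R_*=Q$. The event $M_j=(\ell',z)$ implies $Z_{j,\ell'}=z$, so
$$\mathbb Q(M_j=u,\ V=v)\le(n+1)\,\sigma_j(u)R_u(v)\tag{8}$$
holds for $V=X$. It also holds for $V=Y$, because $(M,Y)$ and $(M,X)$ have the same law under $\mathbb Q$. For both choices, the chain rule, (8) and data processing give
$$\mathbb E\,D(\mathbb P_{V|M_j}\|R_{M_j})\le\mathbb E\log\frac{\mathbb P(M_j,V)}{\sigma_j(M_j)R_{M_j}(V)}\le\Delta+\log(n+1).$$
On $\{L_j\le\ell\}$, compare both conditional laws with $R_{M_j}$ using (4). Convexity and the triangle inequality yield
$$\bar d(P_n,P_nK_n)\le\mathbb P(L_j>\ell)+\frac2j+2\sqrt{\frac{\ell\,(\Delta+\log(n+1))}n}.\tag{9}$$

Put $\iota=\iota_{j,\ell}$. By (5) and data processing,
$$\mathbb E\iota=I(X;Z_{j,\ell})+D(P_n\kappa_{j,\ell}\|p_{j,\ell})\le2j\,\mathrm{TC}_\ell(P_n)+(2j+1)\Delta.$$
Also $\mathbb Ee^{-\iota}\le1$, so the negative part of $\iota$ has mean at most $1$. Markov's inequality gives
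$$\mathbb P(L_j>\ell)\le\mathbb P(\iota>\varepsilon_jn)\le\frac{\mathbb E\iota+1}{\varepsilon_jn}.$$
Substituting into (9) and using (1) and (2),
$$\limsup_n\bar d(P_n,P_nK_n)\le\frac{4j\,\xi_\ell}{\varepsilon_j\ell}+\frac2j.$$
The simulator does not depend on this choice of $j$ and $\ell$. Let $\ell\to\infty$ and then $j\to\infty$. ∎

### C. Proof of Theorem III.2

Here and in Appendix D we use a standard consequence of data processing. If an event $E$ involving $(U,V)$ has probability at most $\alpha<1$ under the product of their marginals, then
$$\Pr(E)\log(1/\alpha)\le I(U;V)+\log2.\tag{10}$$

For a binary word $B$, let $\bar B$ be its complement. Let $\Omega_B$ be the compact, shift-invariant set of two-sided concatenations of $B$ and $\bar B$. Let $P^B$ be the stationary ergodic source that chooses between the two words by independent fair coins and has a uniform phase.

Call $B$ *recognizable* if windows of some fixed length in these concatenations determine the cuts between words. In that case a bounded past determines both the phase and the current word, so $P^B$ is Markov of finite order. The word $0$ is recognizable.

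For $u\in\{0,1\}^N$, form $B[u]$ by substituting $B$ for $0$ and $\bar B$ for $1$. Call $u$ *good* if neither $u$ nor $\bar u$ occurs at an offset $1,\dots,N-1$ in any of $uu,u\bar u,\bar uu,\bar u\bar u$. If $B$ is recognizable and $u$ is good, then $B[u]$ is recognizable: recover the $B$-cuts first, and then the $u$-cuts. If $u$ is not good, then for some $1\le s\le N/2$ the bit $u_t\oplus u_{t+s}$ is constant over $t\le N-s$. A uniform $u$ is therefore good with probability at least $1-N2^{-N/2}$.

**Fact C.1.** *For recognizable $B$ and $0<\eta<1/2$, there are $n\ge1/\eta$ and a good $u$ such that every stationary $P$ on $\Omega_{B[u]}$ satisfies $\bar d(P_n,P_nK_n)\ge1/2-3\eta$.*

*Proof.* Let $L=|B|$ and $N=n^2+n$, and choose $u$ uniformly. Let $X$ be the $n$-window of $B[u]$ at an independent uniform offset in $\{0,\dots,n^2L-1\}$. Then $X\sim P^B_n$. If $Y$ is the simulator's output, the hypothesis gives $I(u;Y)\le I(X;Y)=o(n)$.

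Let $f_u(y)$ be the distance from $y$ to the set of $n$-windows of $B[u]$ and $B[\bar u]$. It is $1$-Lipschitz, and $f_u=f_{\bar u}$. For fixed $y$ and a fixed offset, the distance from $y$ to the window of $B[u]$ has mean $1/2$. It is a sum of independent terms whose squared ranges total at most $L/n$. Hoeffding's inequality and a union bound give
$$\Pr_u\big(f_u(y)\le\tfrac12-\eta\big)\le2NL\,e^{-2\eta^2n/L}.$$
By (10), the mean of $\beta(u)=\Pr(f_u(Y)\le1/2-\eta\mid u)$ tends to zero. Fix a large $n\ge1/\eta$ and a good $u$ with $\beta(u)+\beta(\bar u)\le\eta$.

Now let $P$ be stationary on $\Omega_{B[u]}$. Given whether time $1$ lies in a copy of $B[u]$ or of $B[\bar u]$, its offset in that copy is uniform, by stationarity. The offset is below $n^2L$ with probability $n/(n+1)\ge1-\eta$. On that event, the input has the law of $X$ above given $u$ or $\bar u$, respectively. Therefore
$$\mathbb E_{P_n}f_u\le\eta,\qquad\mathbb E_{P_nK_n}f_u\ge(1-\eta)^2(\tfrac12-\eta)\ge\tfrac12-2\eta.$$
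The dual formula for $\bar d$ finishes the proof. ∎

Start with $B_1=0$ and apply the fact repeatedly with $\eta_i\to0$, setting $B_{i+1}=B_i[u_i]$. The sets $\Omega_{B_i}$ are nested, nonempty, compact and shift-invariant, so their intersection carries an ergodic stationary measure. That measure has error at least $1/2-3\eta_i$ at a length $n_i\ge1/\eta_i$, for every $i$. ∎

### D. Proof of Theorem III.5

*Upper bound.* Apply Theorem III.4 with $j=\lceil2/r\rceil$ and $\ell=\lfloor r^2/(4\rho)\rfloor$, which lies in $[1,n]$ for large $n$. The error is at most $r$. By (1), the price per symbol is at most $2j(2C\ell^{-a}+\rho)=O(\rho^a)$.

*A hard class.* Put
$$s=\lceil\rho^{-a}\rceil,\qquad t=\lceil\rho^{a-1}\rceil,\qquad\ell=8st,\qquad N=\lceil n/\ell\rceil+1.$$
Then $8/\rho\le\ell\le32/\rho$, $s\asymp\ell^a$ and $t\asymp\ell^{1-a}$. Moreover $t\to\infty$, $N\ge\sqrt n/32$, and $N\ell\le2n$ for large $n$.

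The Gilbert–Varshamov bound gives $2^t$ binary words of length $8t$ at pairwise Hamming distance at least $2t$. Repeating each bit $s$ times gives a code $\mathcal C$ of length $\ell$ and distance at least $\ell/4$.

Let $\theta=(F_i)_{i\in\mathbb Z_N}$, where each $F_i$ contains half of $\mathcal C$. The source $P^\theta$ concatenates independent codewords, the $i$th uniform on $F_{i\bmod N}$, and applies a uniform shift in $\{0,\dots,N\ell-1\}$. It is stationary and ergodic, with $h=(t-1)\log2/\ell$.

Let $Q$ be the $n$-block law obtained by replacing every $F_i$ with $\mathcal C$. A window meets at most $N$ codewords, so $P_n^\theta\le2^NQ$ and
$$D(P_n^\theta\|Q)\le N\log2\le\rho n.\tag{11}$$

To see that $P^\theta\in\mathcal H_{a,C}$, describe a $k$-window in one of three ways.

- If $k\le\ell$, give its first boundary between repetition groups and the bit of each group. Then $\xi_k\le\log k+k/s+2$.
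- If $\ell<k\le\ell^{1/a}$, give the shift modulo $\ell$ and the codewords. Then $\xi_k\le\log\ell+2t+k/\ell$.
- If $k>\ell^{1/a}$, give the full shift and each codeword's index within its $F_i$. Then $\xi_k\le\log(2n)+2t$. Here $\log n\le\ell^{(1-a)/a}\le k^{1-a}$.

Each bound is $O(k^{1-a})$, with a constant depending only on $a$.

*Lower bound.* Suppose $K$ has error at most $1/200$ on every $P^\theta_n$. Choose $\Theta=(F_i)$ uniformly. Draw independent uniform $V_i\in F_i$ for $i\in\mathbb Z_N$, and an independent uniform shift $T$. Let $X$ be the $n$-window at shift $T$ of the periodic concatenation of the $V_i$. The window meets each residue at most once, so $X\sim P_n^\Theta$ given $\Theta$. Let $Y$ be the output.

For each candidate shift $v$, the window contains at least $N-3$ complete blocks. Decode $Y$ to a nearest codeword on each of them, with a fixed tie rule. Call the result $c_{v,i}$, where $i$ is the block's residue.

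By Markov's inequality, with probability at least $1/2$ the output is within distance $1/100$ of a point of $\operatorname{supp}P_n^\Theta$. Let $v$ be a shift producing that point. At most $0.08N$ blocks have $\ell/8$ or more disagreements, and all other complete blocks decode correctly. For large $n$, it follows that $c_{v,i}\in F_i$ for at least $0.9N$ residues.

Given $(V,T,Y)$, the $F_i$ are independent uniform halves of $\mathcal C$ containing $V_i$. For fixed $v$, the events $c_{v,i}\in F_i\setminus\{V_i\}$ are thus conditionally independent, each with probability at most $1/2$. By Hoeffding's inequality, the probability that more than $0.6N$ of them occur for some $v$ is at most $N\ell e^{-N/50}=o(1)$. Hence the event
$$E=\{\text{for some }v,\ c_{v,i}=V_i\text{ for at least }0.3N\text{ residues}\}$$
has probability at least $1/3$.

The marginal law of $V$ is uniform on $\mathcal C^N$. If $V$ and $Y$ were independent, $E$ would have probability at most $N\ell\,2^N2^{-0.3tN}\le2^{-tN/4}$ for large $n$. By (10),
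$$I(X;Y)\ge I(V;Y)\ge(tN/12-1)\log2.$$
By (11), $I(\Theta;Y)\le I(\Theta;X)\le N\log2$. Therefore
$$I(X;Y|\Theta)\ge I(X;Y)-I(\Theta;Y)\ge(tN/12-N-1)\log2.$$
Since $t\to\infty$ and $tN\ge n/(8s)\ge n\rho^a/16$, some $\theta$ has price at least $c_1\rho^an$. ∎

### E. Proof of Theorem IV.2

Let $N=\lfloor n/k\rfloor$. Output a fixed symbol in the last $n-Nk$ positions, which adds at most $k/n$ to the error, and ignore those positions below. The logarithm of the number of possible $\tau$ is at most $b_n=|\mathcal X|^k\log(n+1)=o(n)$. Throughout, $H(\tau)$ denotes the entropy of the distribution $\tau$.

For $j\le k$, let $\ell_j$ be the least power of two with
$$2j\,\mathrm{TC}_{\ell_j}(\tau)\le\varepsilon2^{-j}k.$$
It exists because $\mathrm{TC}_k(\tau)=0$. Given a block, $K_\tau$ draws independent $(j,\ell_j)$-sketches for $j\le k$, built for the law $Q=\tau$. It then samples from the posterior of $\tau$ given all of them.

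*Price.* Conditional independence and (5) give $I(\tau,K_\tau)\le\varepsilon k$. Given $\tau$, the channel is memoryless and the average law of the input blocks is $\tau$. Concavity of mutual information in the input law yields
$$I(X;Y)\le b_n+N\,\mathbb E\,I(\tau,K_\tau)\le b_n+\varepsilon n.$$

*Error.* Put $\Delta_\tau=D(\mathbb P_{X|\tau}\|\tau^{\otimes N})=NH(\tau)-H(\mathbb P_{X|\tau})\ge0$. Concavity gives $\mathbb EH(\tau)\le H_k$, and $H(X|\tau)\ge Nkh-b_n$. Hence
$$\mathbb E\Delta_\tau\le N\xi_k+b_n=o(n),\qquad\mathbb EH(\tau)\ge kh-b_n/N.$$
For a fixed power of two $\ell$, the second bound and concavity give $\mathbb E\,\mathrm{TC}_\ell(\tau)\le k\xi_\ell/\ell+o(k)$. For fixed $j$, Markov's inequality then gives
$$\limsup_n\Pr(\ell_j>\ell)\le\frac{j2^{j+1}\xi_\ell}{\varepsilon\ell}.\tag{12}$$

Fix $\tau$, and let $Z_1,\dots,Z_N$ be the $j$th sketches of the blocks. Under the reference input $\tau^{\otimes N}$, both $X$ and $Y$ have conditional law $R=\bigotimes_i\tau_{Z_i}$ given these sketches. Under the actual input, data processing bounds the mean divergence of each conditional law from $R$ by $\Delta_\tau$.

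The product $R$ satisfies (4) at length $Nk$ with parameters $(j,\ell_j)$. To see this, use Marton's coupling: couple the conditional law of each block of $\nu$, given its past, optimally with the corresponding factor of $R$. Then apply (4) to each block, followed by Jensen's inequality and the chain rule. As in (9),
$$\bar d(P_n,P_nK_n)\le\frac kn+\Pr(\ell_j>\ell)+\frac2j+2\sqrt{\frac{\ell\,\mathbb E\Delta_\tau}{Nk}}.$$
Let $n\to\infty$, then $\ell\to\infty$ using (12), and finally $j\to\infty$. ∎
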